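# Solve Smart, but How Often? The Competitive Ratio of Costly MILP Re-solving

Claude

*Autonomous unpublished manuscript*

## Abstract

An operator who pays for every solve of a Mixed-Integer Linear Program (MILP) must decide when a changing objective justifies another one. The quantity that should drive this decision, the optimality gap of the current solution, itself takes a solve to compute. We ask how close an online policy can come to the best re-solving schedule in hindsight. Let $d$ be the number of varying cost parameters, and let $\tau$ be the horizon divided by the cost of a solve. For every fixed $d\ge3$, we determine the optimal competitive ratio up to constant factors in four settings:

1. With a calendar fixed in advance, it is $\tau^{1/2}$.
2. With adaptive timing and objectives averaged from observed data, it is $\tau^{d/(2d+2)}$.
3. If hypothetical objectives may also be solved, it is $\tau^{(d-2)/(2d-2)}$.
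4. If the gap is revealed after each step, it is $\log\tau/\log\log\tau$.

The upper bounds are attained by deterministic policies, and the lower bounds hold for randomized ones. Assuming one-way functions, the second and third lower bounds extend to all polynomial-time policies that can read the constraints.

## 1 Introduction

Many planning problems keep their constraints for a long time while their prices move. A carrier's network may be stable for months, although fuel, labor and toll rates change daily. Ai et al. (2025) model this situation by charging a cost $C$ per solve and adding the optimality gaps of the deployed solutions. They learn a policy that detects change points and decides when to re-solve with a recent average of the objective.

Their cost $C$ stands for both computation and the disruption of changing plans. These two costs behave differently. If only changing plans is expensive, the operator can watch the gap and act when it grows. If computation is expensive, the operator must also pay to learn that no action was needed. Even a perfect change point detector does not say whether a change has affected the optimal solution.

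We measure this difficulty by the competitive ratio against the best schedule in hindsight. Table 1 gives the answer for horizon $T$ and $\tau=T/C$.

| Policy class | Optimal ratio | Case $d=3$ |
|---|---|---|
| Fixed calendar | $\tau^{1/2}$ | $\tau^{1/2}$ |
| Adaptive, averages of observed objectives | $\tau^{\frac12-\frac1{2(d+1)}}$ | $\tau^{3/8}$ |
| Adaptive, arbitrary objectives | $\tau^{\frac12-\frac1{2(d-1)}}$ | $\tau^{1/4}$ |
| Adaptive, gap revealed | $\log\tau/\log\log\tau$ | $\log\tau/\log\log\tau$ |

*Table 1: For $d\ge3$, every entry is tight up to a factor depending only on $d$.*

**Our Contributions.** First, we prove matching bounds for each row of the table. In particular, every policy that solves only averages of past data is polynomially suboptimal, however it chooses its times and weights. Solving hypothetical ("what-if") objectives improves the exponent by exactly as much as removing two cost parameters.

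Second, we give one framework that attains all four upper bounds. It includes a sensitivity analysis routine that uses $O_d(\epsilon^{-(d-2)/2})$ solves to approximate a solution's gap under all unit objectives, up to a factor of 5 and an additive $5\epsilon$.

Third, we show that, assuming one-way functions, no efficiently computable features of the MILP can overcome the two middle lower bounds. This includes the dual variables of its linear relaxation.

### 1.1 Related Works

Our results draw on three areas.

**Re-solving scheduling.** Ai et al. (2025) bound the number of optimal re-solves under a stochastic model with an assumed loss decay. Mahadevan and Mathioudakis (2024) compare retraining heuristics experimentally with the best schedule in hindsight. Zheng et al. (2026) test whether a shift has made a deployed decision suboptimal, and their test solves the new problem. Bounding an optimal value through earlier solves is classical (Geoffrion and Nauss, 1977), and related bounds are used to skip solver calls in structured prediction (Srikumar et al., 2012) and query optimization (Dutt et al., 2017). We use this idea too. To our knowledge, the competitive ratio with a charge per solve has not been determined before.

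**Online decisions with switching or oracle costs.** With all costs visible, our problem is a uniform metrical task system. Its ratio on $n$ states is $\Theta(n)$ deterministically and $\Theta(\log n)$ with randomization (Borodin et al., 1992). We borrow the use of phases from that work, but our bounds do not depend on the number of solutions. Daniely and Mansour (2019) for experts, and Mhaisen and Iosifidis (2026) for known convex sets, obtain regret $\tilde O(\sqrt{ST})$, including switching costs, against comparators with $S$ pieces. For fixed $C$ and $d$, this gives a ratio of $\tilde O(\sqrt T)$. Kim et al. (2025) and Weibel et al. (2026) study static regret with limited oracle calls. Our lower bound for revealed gaps adapts the hierarchical construction of Fotakis (2008), and our potential argument uses the shrinking step of Blum and Kalai (1999).

**Approximation of convex bodies.** Our exponents come from the geometry of caps, as in Dudley (1974) and Bronshteyn and Ivanov (1975). Rote (1992) and Kamenev (1992) analyze adaptive approximation schemes. Our probing routine combines Dudley's projection of a spherical net with the cutting planes of Kelley (1960). It approximates only the region where one solution is nearly optimal, which saves a dimension over approximating the whole feasible set.

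## 2 Preliminaries

Consider a bounded MILP with variables $\xi$ and objective $c_t^\top F\xi$, where $c_t\in\mathbb R^d$ lists the prices at time $t$. The number of variables is unrestricted. Only the vector $x=F\xi$ affects the cost, so we represent the solutions by a finite set $X\subset\mathbb R^d$. A *call* with objective $a\in\mathbb R^d$ costs $C$ and returns a minimizer of $a\cdot x$ over $X$. An instance consists of $X$, a tie-breaking rule and a sequence $c_1,\dots,c_T$, all fixed in advance.

We assume that $X$ has Euclidean diameter at most 1, that $\|c_t\|\le1$, that $C\ge1$, and that $\tau=T/C\ge3$. For a time interval $I$, write $c_I=\sum_{t\in I}c_t$. The *gap* is
$$g(a,x)=a\cdot x-\min_{y\in X}a\cdot y .$$
It is affine in $x$ and subadditive in $a$.

A policy knows $d,T,C$. Except in Theorem 3.5, it learns about $X$ only through calls and any feedback specified below. At time $t$, it makes any number of calls, deploys either one of their answers or $x_{t-1}$, and then observes $c_t$. A call with $a=0$ supplies a default solution. Following Ai et al. (2025), the cumulative loss is
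$$\mathrm{CL}=\sum_{t=1}^T g(c_t,x_t)+C\cdot\#\{\text{calls}\}.$$
The best schedule in hindsight has loss
$$\mathrm{OPT}=\min_{y_1,\dots,y_T\in X}\ \sum_{t=1}^T g(c_t,y_t)+C\cdot\#\{\text{maximal constant runs of }(y_t)\}.$$
The competitive ratio of a policy is the supremum of $\mathbb E[\mathrm{CL}]/\mathrm{OPT}$ over instances. We take its infimum over four classes of randomized policies.

- $\mathrm{CR}_{\rm cal}$: *calendar* policies choose the number of calls at each time in advance, independently of the instance. Periodic re-solving is an example.
- $\mathrm{CR}_{\rm emp}$: *empirical* policies call the solver only on nonnegative combinations of observed objectives. This covers sliding windows, exponential averages and averages since a detected change point.
- $\mathrm{CR}_{\rm all}$: there is no restriction.
- $\mathrm{CR}_{\rm gap}$: there is no restriction, and the policy is told $g(c_t,x_t)$ after each step.

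Logarithms are natural. A subscript on $O$, $\Omega$ or $\Theta$ shows what the constant may depend on.

## 3 Theoretical Analysis

We begin with empirical policies, which use the kind of re-solve studied by Ai et al. (2025). Proofs are in Appendix A.

**Theorem 3.1.** *For every $d\ge2$, $\mathrm{CR}_{\rm emp}=\Theta_d\big(\tau^{d/(2d+2)}\big)$.*

An empirical policy can certify its solution only on the cone generated by the objectives seen so far. A stream that enlarges this cone slowly forces the policy to check again and again. With what-if objectives, a policy can go directly to the boundary of the region where its solution is nearly optimal.

**Theorem 3.2.** *For every $d\ge3$, $\mathrm{CR}_{\rm all}=\Theta_d\big(\tau^{(d-2)/(2d-2)}\big)$.*

Both upper bounds hold on every sequence, so they also apply to stochastic models with bounded objectives. Both lower bounds use noiseless, piecewise constant streams, in which every change point is visible. The next corollary counts only the changes that affect the optimal solution.

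**Corollary 3.1.** *Let $d\ge3$. There is a deterministic policy with $\mathrm{CL}=O_d\big(SC\tau^{(d-2)/(2d-2)}\big)$ whenever some sequence of per-step optimal solutions has at most $S$ runs. The policy does not know $S$, and the number of change points is arbitrary. For $S=2$, no policy has a better order of growth.*

We now turn to the two extremes. Without adaptive timing, the exponent does not benefit from low dimension.

**Theorem 3.3.** *For every $d\ge1$, $\mathrm{CR}_{\rm cal}=\Theta_d(\sqrt\tau)$.*

When the gap is revealed, the polynomial growth disappears.

**Theorem 3.4.** *For all sufficiently large $\tau$ and all $2\le d\le\log\tau$,*
$$\mathrm{CR}_{\rm gap}=\Theta\Big(\frac{d\log\tau}{\log\log\tau}\Big),$$
*with absolute constants. The upper bound holds for every $d$.*

Thus the polynomial ratios arise from the cost of checking the current solution. One might hope to avoid that cost by inspecting the constraints, for instance by training a network on features of the linear relaxation. In the worst case this does not help.

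**Theorem 3.5.** *Assume that one-way functions secure against polynomial-size circuits exist, and fix $d$ and $C$. Give the policy a 0/1 integer program of size $\mathrm{poly}(T)$ and the map $F$ that define $X$. Let it deploy, free of charge, any feasible solution of this program that it can produce. If it runs in time $\mathrm{poly}(T)$ outside its calls, then for all large $T$ it obeys the lower bound of Theorem 3.2. If it is also empirical, it obeys the lower bound of Theorem 3.1.*

## 4 Methodology

Our policies have an outer loop that selects solutions and a *monitor* that decides when to abandon one. The lemmas of this section are proved in Appendix B.

**Restarted leader.** Time is divided into *stages*, each of which deploys a single solution $x$. When the monitor ends a stage $J$, it supplies a partition $\mathcal P$ of $J$ into intervals, together with the optimal value of $c_I$ for every $I\in\mathcal P$. These determine the affine function
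$$\phi_J(y)=\sum_{I\in\mathcal P}g(c_I,y)=c_J\cdot y-\text{constant}.$$
By subadditivity, every $y\in\operatorname{conv}X$ satisfies
$$0\le\phi_J(y)\le\sum_{t\in J}g(c_t,y)\le|J|. \tag{1}$$
For $W\ge C$, a *$(W,V,Q)$-monitor* has three properties. The last two also apply to a stage cut off by the horizon.

- **(M1)** It ends a stage $J$ only if $\phi_J(x)\ge W$.
- **(M2)** Every interval $I$ within a stage has $g(c_I,x)\le V$.
- **(M3)** It makes at most $Q$ calls per stage.

The outer loop groups stages into *phases*. It starts with the default solution and $\Phi=0$, and repeats the following steps.

1. Deploy $x$ until the monitor ends the stage $J$, and add $\phi_J$ to $\Phi$.
2. Call the solver on the sum of the objectives of the current phase, and let $x$ be the answer. This $x$ minimizes $\Phi$.
3. If $\Phi(x)>C$, close the phase and reset $\Phi=0$.

**Lemma 4.1.** *With a $(W,V,Q)$-monitor,*
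$$\mathrm{CL}\le 2M\Big(\frac VC+Q+1\Big)\mathrm{OPT},\qquad\text{where } M=1+\frac{3d\log\tau}{\log\big((W/C)\log\tau\big)}.$$
*In particular, $M\le1+12d$ if $W\ge C\tau^{1/4}$.*

**Gap certification.** Fix a stage with solution $x$, and write
$$f(a)=g(a,x)=\max_{z\in x-X}a\cdot z.$$
A call on $a$ reveals $f(a)$ and a maximizer $z$. If $\mathcal A$ is the set of objectives solved during the stage, define
$$\bar f(c)=\max\{c\cdot z:\ \|z\|\le1,\ a\cdot z\le f(a)\text{ for all }a\in\mathcal A\}.$$
Evaluating $\bar f$ is a $d$-dimensional convex program and requires no call. Both $f$ and $\bar f$ are nonnegative, convex, positively homogeneous and 1-Lipschitz. Moreover, $\bar f\ge f$ with equality on $\mathcal A$, and further calls can only decrease $\bar f$.

The *certifying monitor* has a parameter $\kappa\ge4$. It splits the stage into blocks and keeps a tally, initially zero. After each observation, it checks whether some suffix $I$ of the current block $B$ has $\bar f(c_I)\ge\kappa W$. If so, it raises an *alarm*: it solves $c_I$ and $c_{B\setminus I}$, adds $f(c_I)+f(c_{B\setminus I})$ to the tally, and closes the block. It ends the stage once the tally reaches $W$.

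**Lemma 4.2.** *Let $d\ge2$. The certifying monitor satisfies (M1) and (M2) with $V=(2\kappa+3)W$, even if extra calls are made at the start of the stage. It raises $O_d\big(1+(T/W)^{d/(d+2)}\big)$ alarms per stage.*

**What-if probing.** To reduce the number of alarms, we make $\bar f$ accurate as soon as a stage begins.

**Lemma 4.3.** *Let $d\ge3$ and $0<\epsilon\le1$. There is a deterministic routine that makes $O_d(\epsilon^{-(d-2)/2})$ calls, after which*
$$\bar f(c)\le5\big(f(c)+\epsilon\|c\|\big)\quad\text{for all }c\in\mathbb R^d.$$

## 5 Conclusion and Discussion

We have determined the competitive ratio of costly re-solving in every fixed dimension $d\ge3$. Adaptive timing and what-if objectives each improve it polynomially, while access to the gap makes it sublogarithmic.

These are worst-case results. The constants in Theorems 3.1 and 3.2 depend on $d$, and both exponents approach $1/2$ as $d$ grows. The gains are therefore most relevant when a few prices drive a large model.

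Some questions remain. For $d=2$, the geometric sums in the proof of Lemma 4.3 become logarithmic, and we have not determined the exact order of $\mathrm{CR}_{\rm all}$. It is also open how the ratios behave when $d$ grows with $\tau$, and how much they improve for MILP families with strong linear relaxations.

## Appendix A: Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

**Upper bound.** Use the certifying monitor with $\kappa=4$ and $W=C\tau^{d/(2d+2)}\ge C\tau^{1/4}$. Every call is on a sum of observed objectives, so the policy is empirical. Each alarm takes two calls. By Lemma 4.2, both $V/C$ and $Q$ are $O_d(\tau^{d/(2d+2)})$, and Lemma 4.1 gives the claim.

**Lower bound.** We hide one solution that matters during one block.

**Lemma A.1.** *Let a finite set $X_0\ni0$ and points $y_1,\dots,y_N$ lie in the ball of radius $1/2$ about the origin, where $N\le T$. Let $b_1,\dots,b_N$ have norm at most 1. Suppose that, for some $\Delta>0$ and all $j$,*
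$$b_j\cdot x\ge0\ \ (x\in X_0),\qquad b_j\cdot y_j=-\Delta,\qquad b_i\cdot y_j\ge0\ \ (i<j).$$
*Say that $a$ exposes $j$ if $a\cdot y_j<\min_{x\in X_0}a\cdot x$. Then every empirical policy has ratio at least*
$$\min\{N/2,\ \tau\Delta/(8N)\}.$$
*If no objective exposes two indices, the same holds for every policy.*

*Proof.* Let $n=\lfloor T/N\rfloor\ge T/(2N)$. Instance $\mathcal I_0$ has feasible set $X_0$, with ties broken in a fixed order. It presents $b_1,\dots,b_N$ in blocks of $n$ steps, followed by zeros. The solution $0$ is always optimal, so $\mathrm{OPT}=C$.

Instance $\mathcal I_j$ has feasible set $X_0\cup\{y_j\}$. It presents the same objectives through block $j$, followed by zeros. Its solver returns $y_j$ on objectives that expose $j$, and otherwise answers as in $\mathcal I_0$. Deploying $0$ before block $j$ and $y_j$ from then on shows that $\mathrm{OPT}\le2C$.

Let $E_j$ be the event that a call exposes $j$ by the last step of block $j$. With the same random bits, the runs on $\mathcal I_0$ and $\mathcal I_j$ agree until such a call is answered or block $j$ ends. Hence $E_j$ has the same probability $p_j$ in both.

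On $\mathcal I_0$, each call witnesses at most one event $E_j$. This is immediate if no objective exposes two indices. For an empirical policy, a call in block $i$ is too late for any $j<i$. Its objective $a$ is a nonnegative combination of $b_1,\dots,b_i$, so for $j>i$ we have $a\cdot y_j\ge0=a\cdot0$, and $j$ is not exposed.

The ratio on $\mathcal I_0$ is therefore at least $\sum_jp_j$. If this sum is below $N/2$, some $p_j$ is below $1/2$. On $\mathcal I_j$, outside $E_j$, the policy deploys points of $X_0$ throughout block $j$ and loses at least $n\Delta$. Its ratio is then at least $n\Delta/(4C)\ge\tau\Delta/(8N)$. ∎

Let $\gamma=1/(2d+2)$. For $u\in[0,1]^{d-2}$ and $|s|\le1$, define
$$x(u,s)=\gamma\,(-2u,\ 1,\ \|u\|^2+s),\qquad b(u,s)=\gamma\,(u,\ \|u\|^2-s,\ 1).$$
When $d=2$, the vector $u$ is empty. Both vectors have norm at most $1/2$, and
$$b(u',s')\cdot x(u,s)=\gamma^2\big(\|u-u'\|^2+s-s'\big). \tag{2}$$

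Take $q=\lfloor\tau^{1/(2d+2)}\rfloor$ and $X_0=\{0\}$. List the $N=q^d$ pairs
$$(l,u)\in\{1,\dots,q^2\}\times\{1/q,2/q,\dots,1\}^{d-2}$$
in nondecreasing order of $l$. Assign to each pair the objective $b(u,l/q^2)$ and the hidden point $x(u,(l-1)/q^2)$.

By (2), the objective of $(l',u')$ and the hidden point of $(l,u)$ have inner product
$$\gamma^2\big(\|u-u'\|^2+(l-1-l')/q^2\big).$$
This equals $-\gamma^2/q^2$ for equal pairs. It is nonnegative if $l'<l$, or if $l'=l$ and $u'\ne u$. Lemma A.1 applies with $\Delta=\gamma^2/q^2$. Since $\tau\ge q^{2d+2}$, the ratio is at least $\gamma^2q^d/8=\Omega_d(\tau^{d/(2d+2)})$. ∎

### A.2 Proof of Theorem 3.2

**Upper bound.** Set $W=C\tau^{(d-2)/(2d-2)}\ge C\tau^{1/4}$ and $\epsilon=\tau^{-1/(d-1)}$. Begin each stage with the routine of Lemma 4.3, and then run the certifying monitor with $\kappa=10$.

An alarm on $I$ that does not end the stage has $f(c_I)<W$. Thus
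$$10W\le\bar f(c_I)\le5(W+\epsilon|I|),$$
so $|I|\ge W/\epsilon$. These intervals are disjoint, and hence
$$Q=O_d\big(\epsilon^{-(d-2)/2}+\epsilon T/W+1\big)=O_d\big(\tau^{(d-2)/(2d-2)}\big).$$
Lemma 4.2 gives $V=23W$, and Lemma 4.1 completes the bound.

**Lower bound.** Take $q=\lfloor\tau^{1/(2d-2)}\rfloor$, $\delta=1/(2q)$ and
$$X_0=\{0\}\cup\big\{x(u,0):u\in\{0,\delta,2\delta,\dots,1\}^{d-2}\big\}.$$
The indices are the $N=q^{d-2}$ grid points $u$ whose coordinates are all odd multiples of $\delta$, in any order. Put $b_u=b(u,0)$ and $y_u=x(u,-\delta^2)$. By (2), the hypotheses of Lemma A.1 hold with $\Delta=\gamma^2\delta^2$.

Suppose that $a=(a',a_{d-1},a_d)$ exposes $u$, where $a'\in\mathbb R^{d-2}$. Comparing $y_u$ with $x(u,0)$ gives $a_d>0$. With $w=a'/a_d$,
$$a\cdot x(v,s)=\gamma a_d\big(\|v-w\|^2+s\big)+\text{a term independent of }(v,s).$$
Comparing $y_u$ with $x(u\pm\delta e_i,0)\in X_0$ now gives $-\delta^2<\delta^2\pm2\delta(u_i-w_i)$ for every $i$. Thus $\|u-w\|_\infty<\delta$. Distinct indices are at least $2\delta$ apart in this norm, so $a$ exposes only one.

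Lemma A.1 therefore applies to every policy. Since $\tau\ge q^{2d-2}$, the ratio is at least $\gamma^2q^{d-2}/32=\Omega_d(\tau^{(d-2)/(2d-2)})$. ∎

### A.3 Proof of Corollary 3.1

The hypothesis gives $\mathrm{OPT}\le SC$, so the policy of Section A.2 has the stated loss. Every lower-bound instance in that section has a sequence of per-step optimal solutions with at most two runs, and has $\mathrm{OPT}\ge C$. ∎

### A.4 Proof of Theorem 3.3

**Upper bound.** Let $W=C\sqrt\tau$, and divide time into fixed blocks of length $\lceil W\rceil\le2W$. After each block $B$, the monitor solves $c_B$ and adds $g(c_B,x)$ to a tally. It ends the stage when the tally reaches $W$.

Consider an interval within a stage. The first and last blocks that it meets contribute at most $2W$ each to its gap, and the blocks between them contribute less than $W$ in total. We thus have a $(W,5W,\sqrt\tau)$-monitor, and Lemma 4.1 gives ratio $O(d\sqrt\tau)$. Add dummy calls so that exactly two calls follow each block. This fixes the calendar and costs at most $C\sqrt\tau\le\sqrt\tau\,\mathrm{OPT}$.

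**Lower bound.** Take $X=\{\pm e_1/2\}$ and $N=\lfloor\sqrt\tau\rfloor$ blocks of length $n=\lfloor T/N\rfloor$. If the expected number of calls is at least $N/2$, use the zero stream. Otherwise, some block contains no call with probability at least $1/2$. On that block use $e_1$ or $-e_1$, chosen by a fair coin, and use zero elsewhere. The expected loss is at least $n/4$. In all cases $\mathrm{OPT}=C$, so the ratio is $\Omega(\sqrt\tau)$. ∎

### A.5 Proof of Theorem 3.4

**Upper bound.** The feedback reveals the optimal value of each $c_t$. Partition the stage into single steps, and end it when its total gap reaches $C$. This is a $(C,2C,0)$-monitor. Lemma 4.1 gives ratio at most $6+18d\log\tau/\log\log\tau$.

**Lower bound.** Put $m=\lfloor d/2\rfloor$, $r=\log\tau$ and $L=\lfloor\log\tau/(4\log\log\tau)\rfloor$. Let $U\subset[-1,1]$ consist of all sums $\sum_{j=1}^{l}\pm r^{-j}$ with $1\le l\le L$. Define
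$$X=\Big\{\tfrac1{2\sqrt d}(u_1,u_1^2,\dots,u_m,u_m^2):u_i\in U\Big\},$$
appending a zero coordinate if $d$ is odd. Ties are broken in a fixed order.

Draw independent fair signs $\sigma_{ij}$, and let $\theta_{il}=\sum_{j=1}^l\sigma_{ij}r^{-j}$. Put $\alpha=1/(6\sqrt d)$. For $i=1,\dots,m$ and $l=1,\dots,L$ in order, present a block of $\lceil Cr^{2l}/\alpha\rceil$ steps. Its objective is $\frac13(-2\theta_{il},1)$ on the $i$-th coordinate pair and zero elsewhere. The per-step gap in this block is $\alpha(u_i-\theta_{il})^2$. Since $r^{2L}\le\sqrt\tau$, the blocks take at most $8d^{3/2}C\sqrt\tau\le T$ steps for large $\tau$. Fill the remaining steps with zeros.

The solution held just before block $(i,l)$ is determined before $\sigma_{il}$ has any effect. With probability at least $1/2$, it has $|u_i-\theta_{il}|\ge r^{-l}$. In that case, the policy either calls the solver during the block or accumulates gap at least $C$. The first block always contains a call. Hence $\mathbb E[\mathrm{CL}]\ge mLC/2$.

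The fixed solution with $u_i=\theta_{iL}$ has $|u_i-\theta_{il}|\le2r^{-l-1}$, so it loses at most $8C/r^2$ per block. Since $mL\le r^2$, we get $\mathrm{OPT}\le9C$ for all signs. Some choice of signs therefore gives ratio at least $mL/18$. ∎

### A.6 Proof of Theorem 3.5

By Håstad et al. (1999), the assumption yields a polynomial-time map $G:\{0,1\}^T\to\{0,1\}^{2T}$ with the following property. Polynomial-size circuits have negligible advantage in distinguishing its output on a uniform seed from a uniform string.

Take $X_0,y_j,b_j$ from Section A.1 or A.2. There are polynomially many of these vectors, and their entries are rationals with $O_d(\log T)$ bits. Given strings $r_1,\dots,r_N\in\{0,1\}^{2T}$, form a 0/1 program with these variables:

- one selector for each point of $X_0$ and each $y_j$, exactly one of which equals 1;
- a seed $\zeta\in\{0,1\}^T$, and variables for the gates of a circuit computing $G(\zeta)$.

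Selecting $y_j$ forces $G(\zeta)=r_j$. Selecting a point of $X_0$ forces $\zeta=0$. The gates and these implications take polynomially many linear inequalities. The map $F$ outputs the selected point, so
$$X=X_0\cup\{y_j:r_j\text{ is in the range of }G\}.$$
The solver breaks ties in favor of $X_0$, in a fixed order.

For $\mathcal I_0$, draw all strings uniformly. For $\mathcal I_j$, replace $r_j$ by the output of $G$ on a uniform seed. Except with probability $N2^{-T}$, no uniformly drawn string is in the range of $G$. The feasible sets are then those of Lemma A.1.

Enlarge $E_j$ to include the event that the policy deploys a feasible solution selecting $y_j$ by the end of block $j$. On $\mathcal I_0$, this addition can occur only in the exceptional case.

Now simulate the policy through block $j$, answering each call by optimizing over $X_0$. The simulation runs in polynomial time and can recognize $E_j$. Outside the exceptional case, it agrees with the real run on either $\mathcal I_0$ or $\mathcal I_j$ until $E_j$ occurs. The probabilities of $E_j$ in these two runs thus differ by a negligible amount, uniformly in $j$. Otherwise the simulation, with $r_j$ as its input, would distinguish the output of $G$ from a uniform string.

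Condition on the nonexceptional case. The proof of Lemma A.1 now gives its bound up to a factor $1-o(1)$, and averaging over the strings gives a fixed instance. ∎

## Appendix B: Omitted Details in Section 4

### B.1 Proof of Lemma 4.1

**Each phase has at most $M$ stages.** Consider a phase with $m+1$ stages, where $m\ge1$. Let $x_1,\dots,x_m$ and $\phi_1,\dots,\phi_m$ be the solutions and affine functions of its first $m$ stages. Put $\Phi_i=\phi_1+\dots+\phi_i$, $\Phi_0=0$ and $K=\operatorname{conv}X$. Then $x_i$ minimizes $\Phi_{i-1}$ on $K$, $\phi_i(x_i)\ge W$, and $\min_K\Phi_m\le C$. In particular, $K$ is not a single point.

Let $\beta=d\log\tau/C$. Define $Z_i=\int_Ke^{-\beta\Phi_i}$, using Lebesgue measure on the affine hull of $K$. Fix $i$, and let $\nu$ be the probability measure on $K$ with density proportional to $e^{-\beta\Phi_{i-1}}$.

For $0<s<1$, the map $y\mapsto(1-s)y+sx_i$ sends $K$ into itself, does not increase $\Phi_{i-1}$, and has Jacobian at least $(1-s)^d$. By (1), $\phi_i\ge sW$ on its image. Hence
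$$\nu(\phi_i\ge sW)\ge(1-s)^d\ge1-ds.$$
It follows that $\nu(\phi_i<u)\le du/W$ for all $u>0$, the case $u\ge W$ being trivial. Therefore
$$\frac{Z_i}{Z_{i-1}}=\int_0^\infty\beta e^{-\beta u}\,\nu(\phi_i<u)\,\mathrm du\le\frac d{\beta W}=\frac{C}{W\log\tau}.$$

Let $y^*$ minimize $\Phi_m$. By (1), $\Phi_m\le T$ on $K$. Thus $\Phi_m\le2C$ on the set $(1-1/\tau)y^*+K/\tau$, and
$$Z_m/Z_0\ge\tau^{-d}e^{-2\beta C}=\tau^{-3d}.$$
Combining the two estimates gives $m\le M-1$.

**There are at most $\mathrm{OPT}/C$ phases.** Fix an optimal schedule with $S$ runs. Within each closed phase, it either changes its solution or holds one solution $y$. In the latter case, (1) shows that its gap during the phase is at least $\Phi(y)>C$. It also pays $C$ for its first run, which accounts for the phase that remains open. The number $n$ of stages therefore satisfies $n\le M\cdot\mathrm{OPT}/C$.

**Total loss.** The stages and the runs together cut time into at most $n+S$ intervals. On such an interval $I$, the policy holds some $x$ and the schedule holds some $y$. The policy's excess gap is $c_I\cdot(x-y)\le g(c_I,x)\le V$. Each stage uses at most $Q+1$ calls, so
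$$\mathrm{CL}\le\mathrm{OPT}+(n+S)V+nC(Q+1).$$
Substituting the bound on $n$ and $S\le\mathrm{OPT}/C$ proves the lemma. ∎

### B.2 Proof of Lemma 4.2

We need a packing bound. Its second part is used in Section B.3, and the difference between the two exponents accounts for the gain of two dimensions.

**Lemma B.1.** *Let $k\ge1$, $p_1,\dots,p_m\in[-1,1]^k$ and $0<h\le2\sqrt k$. Suppose that unit vectors $\omega_i$ satisfy $\omega_i\cdot(p_i-p_j)\ge h$ for all $j<i$.*

*(a) Then $m=O_k(h^{-(k+1)/2})$.*

*(b) If also $\omega_i\cdot(p_j-p_i)\le4h$ for all $i,j$, then $m=O_k(h^{-(k-1)/2})$.*

*Proof.* First suppose that $h\le1/5$. Consider the caps
$$U_i=\{w:\|w-p_i\|\le1,\ \omega_i\cdot(w-p_i)>1-h\}.$$
Up to a null set, each contains a cone of height $h$ over a $(k-1)$-dimensional ball of radius $\sqrt h$. Its volume is thus $\Omega_k(h^{(k+1)/2})$. If $j<i$ and $w\in U_j$, then $\omega_i\cdot(w-p_i)\le1-h$, so the caps are disjoint. They all lie in $[-2,2]^k$, which proves (a).

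For (b), let $D$ be the convex hull of the points and $\mathbb B$ the unit ball. For $w\in U_i$ and $p\in D$, we have $\omega_i\cdot(w-p)>1-5h$. All caps therefore lie in the shell
$$(D+\mathbb B)\setminus\big(D+(1-5h)\mathbb B\big).$$
By Steiner's formula, $\operatorname{vol}(D+r\mathbb B)$ is a polynomial in $r$ whose coefficients are nonnegative and monotone in $D$. The shell thus has volume $O_k(h)$, which proves (b).

If $h>1/5$, apply (a) with $1/5$ in place of $h$. This gives $m=O_k(1)$, which implies both claims because $h\le2\sqrt k$. ∎

**Properties (M1) and (M2).** The intervals $I$ and $B\setminus I$ solved at the alarms partition an ended stage. The tally equals $\phi_J(x)$, so (M1) holds.

If $[s,t]$ lies within a block, then $[s,t-1]$ is empty or failed to raise an alarm. Hence $f(c_{[s,t]})\le\kappa W+1$. Any interval within the stage consists of at most two such pieces and the whole blocks between them. Those blocks did not end the stage, so they contribute less than $W$ in total. As $W\ge1$, (M2) holds with $V=(2\kappa+3)W$.

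**Number of alarms.** Let $a_1,\dots,a_m$ be the vectors $c_I$ of the alarms that do not end the stage. Then $f(a_i)<W$ and $\sum_i\|a_i\|\le T$. Let $z_i$ attain $\bar f(a_i)$ just before alarm $i$. We have
$$\|z_i\|\le1,\qquad a_i\cdot z_i\ge4W,\qquad a_j\cdot z_i<W\quad(j<i).$$

The point $p_i=a_i/\|a_i\|_\infty$ lies on a facet of $[-1,1]^d$. Group the indices by such a facet and by the power of two $R$ with $R\le\|a_i\|_\infty<2R$. For $j<i$ in one group,
$$(p_i-p_j)\cdot z_i\ge\frac{4W}{2R}-\frac WR=\frac WR.$$
The inequality persists if we project $z_i$ onto the directions parallel to the facet and normalize it. For the first index of a group, any unit vector will do. Also, $\|a_i\|\ge4W$ implies $W/R\le\sqrt d/2$. Lemma B.1(a) with $k=d-1$ therefore bounds the size of the group by $O_d((R/W)^{d/2})$.

Summing over facets and scales, $O_d((R_*/W)^{d/2})$ indices have $\|a_i\|_\infty\le R_*$. At most $T/R_*$ indices have larger norm. Choosing $R_*=W(T/W)^{2/(d+2)}$ gives $m=O_d((T/W)^{d/(d+2)})$. At most one further alarm ends the stage. ∎

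### B.3 Proof of Lemma 4.3

By homogeneity, it suffices to achieve $\bar f\le5(f+\epsilon)$ on each of the $2d$ facets of $[-1,1]^d$. Identify one facet with $P=[-1,1]^k$, where $k=d-1\ge2$. On $P$, we have $0\le f\le\sqrt d$. A call at $p$ yields an affine function $\ell\le f$ with $\ell(p)=f(p)$ and $\|\nabla\ell\|\le1$. Let $\underline f$ be the maximum of zero and all such functions found so far.

**The routine.** Use the levels $\eta=\epsilon,2\epsilon,4\epsilon,\dots$, up to the first that is at least $\sqrt d$. Let $\Sigma\subset\mathbb R^k$ be the sphere of radius $\sqrt k+2$ about the origin. For each level, choose a $\min\{1,\sqrt\eta\}$-net of $\Sigma$ with $O_d(\eta^{-(k-1)/2})$ points. For each net point $w$, repeat the following steps.

1. If $\{p\in P:\underline f(p)\le\eta\}$ is empty, go to the next level.
2. Otherwise, call the solver at the point $p$ of this set nearest to $w$.
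3. If $f(p)\le2\eta$, *accept* $p$ and go to the next net point. Otherwise *reject* $p$ and return to step 1.

**Number of calls.** There is at most one acceptance per net point, so there are $O_d(\epsilon^{-(k-1)/2})$ in total. We bound the rejections in any finite part of the run, which also proves termination.

A rejected point $p_i$ has $f(p_i)>2\epsilon$, and every earlier call $j$ has $\ell_j(p_i)<f(p_i)/2$. Group the rejected points by the condition $f(p_i)\in[\lambda,3\lambda/2)$, where $\lambda=\epsilon(3/2)^r$ for an integer $r\ge0$. Within a group,
$$\ell_j(p_j)-\ell_j(p_i)\ge\lambda/4\quad(j<i),\qquad \ell_j(p_i)-\ell_j(p_j)\le\lambda/2\quad(\text{all }i,j).$$

Discard the last member of the group. By the first inequality, every other member has $\|\nabla\ell_j\|\ge\lambda/(8\sqrt k)$. Subdivide these members by $\|\nabla\ell_j\|\in(\sigma/2,\sigma]$, where $\sigma=1,\frac12,\frac14,\dots$. In reverse time order, each subgroup satisfies Lemma B.1(b) with
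$$\omega_j=\nabla\ell_j/\|\nabla\ell_j\|,\qquad h=\lambda/(4\sigma)\le2\sqrt k.$$
It therefore has $O_d((\sigma/\lambda)^{(k-1)/2})$ members.

Since $k\ge2$, the sum over $\sigma$ is geometric. The group has $O_d(\lambda^{-(k-1)/2})$ members, a bound that absorbs the discarded one because $\lambda\le\sqrt d$. Summing over $\lambda$ gives $O_d(\epsilon^{-(k-1)/2})=O_d(\epsilon^{-(d-2)/2})$ rejections.

**Accuracy.** Fix $q\in P$, and let $\eta$ be the smallest level with $f(q)\le\eta$. Then $\eta\le\max\{\epsilon,2f(q)\}$. The set in step 1 always contains $q$. Hence every net point $w$ of this level has an accepted point $p_w$ with $\|w-p_w\|\le\|w-q\|$. Let $\Pi$ be the convex hull of these accepted points. By convexity, $\bar f\le2\eta$ on $\Pi$.

Suppose that $q$ is at distance $\delta>0$ from $\Pi$. Choose a unit vector $\omega$ with $\omega\cdot(q-p)\ge\delta$ for all $p\in\Pi$. The ray from $q$ in direction $\omega$ meets $\Sigma$ at distance at least 2 from $q$. Let $w$ be a net point within $\min\{1,\sqrt\eta\}$ of that intersection. Then $s=\omega\cdot(w-q)\ge1$, and the component of $w-q$ orthogonal to $\omega$ has norm at most $\sqrt\eta$. Therefore
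$$s+\delta\le\omega\cdot(w-p_w)\le\|w-q\|\le\sqrt{s^2+\eta}\le s+\eta/2.$$
In every case, then, $q$ is within $\eta/2$ of $\Pi$. Since $\bar f$ is 1-Lipschitz,
$$\bar f(q)\le5\eta/2\le5\big(f(q)+\epsilon\big).\qquad∎$$
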